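# Exponentially Many Local Minima in Hold-out Validation of Ridge Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A scalar AR($p$) model with one ridge penalty per lag is tuned by hold-out validation. The data come from a stable autoregression of fixed order, and limits are taken first in the sample size and then in $p$. Unless the process is white noise, the validation loss has exponentially many local minima with probability tending to one. Their estimates of the sum of the coefficients differ by a multiple of $\sqrt p$ least squares standard errors. Every local minimum, the global one included, retains a fixed fraction of the excess prediction error of least squares. For an explicit family of processes, with $n$ tuned lags behind $n^4$ unpenalized ones and a diverging bound on the penalties, the number of local minima is within a constant factor of the deterministic maximum $2^{n-1}$.

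## 1 Introduction

Ballarin (2021) shows that ridge regression can lower the asymptotic variance of an estimated autoregression when the coefficients at deep lags are negligible. His Theorem 6 requires the penalties on those lags to converge to constants, and he proposes to choose them by cross-validation. His supporting theory concerns scalar autoregressions with one estimation fold and one validation fold. Section 6.1 of that paper leaves open how much of the variance reduction survives the tuning, and points to non-convexity of the validation loss as an obstacle. I study this question in the same setting. Throughout, the sample size tends to infinity first and the number of lags second.

First, I show that non-convexity is typical and persists in large samples. For every stable autoregression other than white noise, a fit with $p$ lags has at least $e^{cp}$ local minima with probability tending to one. White noise gives exactly one. With $n$ tuned lags there can never be more than $2^{n-1}$. I construct correctly specified models, of order $n^4$ and with a diverging bound on the penalties, whose typical samples reach a constant fraction of this maximum. For an 80/20 split the fraction is at least 0.35.

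Second, the local minima disagree about inference. For every stable autoregression other than white noise, two of them give estimates of the sum of the coefficients that are of order $\sqrt p$ standard errors apart. Normal critical values therefore cannot be justified for an arbitrary local minimizer of the validation loss. A critical value that works for all of them must grow like $\sqrt p$, and this order suffices when the nonzero lags are unpenalized.

Lastly, I bound the gains from shrinkage. For every fixed stable autoregression, each local minimum retains a fixed fraction of the excess prediction error of least squares, however large the penalties may be. This includes the global minimum, so a better optimizer cannot remove the loss.

The results do not cover vector autoregressions or validation averaged over several folds. The constants for general processes are not explicit, and I give no rate at which the number of lags may grow with the sample size.

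**Related Literature.** The geometry of ridge estimates with diagonal penalties goes back to Leamer and Chamberlain (1976), who express them as weighted averages of subset regressions. The closest recent work is the preprint arXiv:2612.50552, whose Lemma 4.8 bounds the number of local minimizers of the validation loss by $2^{n-1}$ when each of $n$ features has its own penalty. Proposition 1 below is a version of that bound and is not new. Mairal and Yu (2012) use a similar exclusion of opposite sign patterns, together with an adversarial sample, to determine the worst-case length of the lasso path. My lower bounds concern samples drawn from the model. I know of no earlier exponential lower bound for such samples.

Stephenson et al. (2021) study leave-one-out validation with a single penalty. They exhibit multiple optima, prove quasiconvexity under conditions that include a nearly flat design spectrum, and ask whether local optima perform similarly. With one penalty per lag and hold-out validation, Theorem 1 shows that any fixed departure from a flat spectral density produces exponentially many optima. Feng and Simon (2019) give upper bounds on the cost of tuning several penalties by sample splitting. Mu, Chen and Ljung (2021) show that hold-out estimates of hyperparameters are in general not asymptotically optimal in fixed dimension. Theorem 4 gives a lower bound of order $p$ on the resulting error at every local minimum.

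Critical values of order $\sqrt p$ appear in Berk et al. (2013), who protect against every selection of a submodel. Theorem 3 shows that this order is needed even when selection is confined to local minima of the validation loss. The proof of Theorem 1 finds many small configurations that can be switched independently. I borrow this idea from the counting of metastable states in disordered spin systems (Newman and Stein, 1999).

**Outline.** Section 2 defines the estimator and its local minima. Section 3 counts them. Section 4 treats inference and Section 5 the gains from shrinkage. Section 6 concludes. The Appendix derives a Gaussian limit problem and contains the proofs of the theorems.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is a vector of ones, and $\iota_j$ is the $j$th unit vector. A set in a subscript selects entries, and $a_+=\max(a,0)$. An event holds *with high probability* (w.h.p.) if
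$$\lim_{p\to\infty}\liminf_{T\to\infty}\mathbb P(\text{event})=1 .$$

## 2 Ridge Estimation and Hold-out Validation

Let
$$y_t=\beta_1y_{t-1}+\dots+\beta_qy_{t-q}+u_t,\qquad \phi(z)=1-\sum_{j=1}^q\beta_jz^j=\sum_{k=0}^q\phi_kz^k .$$
The case $q=0$ is white noise. The researcher fits $p>q$ lags, so the true coefficient vector is $\beta=(\beta_1,\dots,\beta_q,0,\dots,0)'\in\mathbb R^p$. Write $\Gamma$ for the covariance matrix of $p$ consecutive observations.

The estimation fold gives responses $\boldsymbol y\in\mathbb R^T$ and lagged regressors $Z\in\mathbb R^{p\times T}$. The validation fold follows after any fixed buffer and gives $\tilde{\boldsymbol y}\in\mathbb R^{\tilde T}$ and $\tilde Z$. Put $G=ZZ'/T$ and $\tilde G=\tilde Z\tilde Z'/\tilde T$. I work on the event that both are positive definite, whose probability tends to one. With $\Lambda=\operatorname{diag}(\lambda)$, the ridge estimator and the validation loss are
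$$b(\lambda)=(G+\Lambda)^{-1}\frac{Z\boldsymbol y}{T},\qquad \ell(b)=\frac1{\tilde T}\|\tilde{\boldsymbol y}-\tilde Z'b\|^2 .$$
The first $r\ge0$ lags are unpenalized and the other $n=p-r$ are tuned over
$$\mathcal I=\{\lambda:\ \lambda_j=0\text{ for }j\le r,\quad 0\le\lambda_j\le\bar\lambda_T\text{ for }j>r\}.$$

**Assumptions**

- **A.** The $u_t$ are i.i.d. with mean zero, variance $\sigma^2>0$ and finite fourth moment. The polynomial $\phi$ has degree $q$ and no zero in the closed unit disk, and $y_t$ is stationary.
- **B.** $\tilde T/T\to\gamma\in(0,\infty)$. The bounds $\bar\lambda_T\in(0,\infty)$ are nonrandom and converge to $\bar\lambda\in(0,\infty]$.

A constant $\bar\lambda_T$ gives a compact search set, as in Theorem 4 of Ballarin (2021). The choice $\bar\lambda_T\propto\sqrt T$ gives his over-smoothed criterion, and $r\ge q$ corresponds to penalizing only negligible lags. Except in Theorems 2 and 5, the process and $r$ stay fixed as $p$ grows.

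Different penalties can give the same estimate, so I count estimates. Let $\mathcal B=\{b(\lambda):\lambda\in\mathcal I\}$. A *locally optimal fit* is a local minimizer of $\ell$ on $\mathcal B$, and $N$ is the number of such fits. By continuity, every penalty that produces a locally optimal fit is a local minimizer of $\lambda\mapsto\ell(b(\lambda))$ on $\mathcal I$.

**Proposition 1.** *If $n\ge1$ and $G,\tilde G$ are positive definite, then $N\le2^{n-1}$.*

*Proof.* Let $a(b)=Z\boldsymbol y/T-Gb$. The normal equations read $a(b)=\Lambda b$. Hence $\mathcal B$ is the union, over $s\in\{-1,1\}^n$, of the convex polyhedra
$$\mathcal B_s=\{b:\ a_j(b)=0\text{ for }j\le r,\quad 0\le s_ja_j(b)\le\bar\lambda_Ts_jb_j\text{ for }j>r\}.$$
Since $\ell$ is strictly convex, each $\mathcal B_s$ contains at most one locally optimal fit. If $b\in\mathcal B_s$ and $\check b\in\mathcal B_{-s}$, then
$$(b-\check b)'G(b-\check b)=-\sum_{j>r}(b_j-\check b_j)\big(a_j(b)-a_j(\check b)\big)\le0,$$
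so $b=\check b$. Each pair $\pm s$ thus contributes at most one fit. ∎

## 3 Local Minima

Ballarin (2021) proves that the validation loss converges uniformly to the prediction error on compact sets of penalties. However, changing the penalties on negligible lags moves both quantities only by $O_P(1/T)$. The local minima live on this finer scale.

### 3.1 Fixed Processes

**Theorem 1.** *Let Assumptions A–B hold.*

- *(a) If $q=0$, then $\mathbb P(N=1)\to1$ as $T\to\infty$, for every $p>r$.*
- *(b) If $q\ge1$, there is $c>0$, not depending on $p$, such that $N\ge e^{cp}$ w.h.p.*

By Proposition 1, $\log N$ is therefore of exact order $p$ for every serially correlated autoregression. An AR(1) process with an arbitrarily small nonzero coefficient is enough.

The mechanism involves two correlated lags. Shrinking one of them can reverse the sign of the estimate at the other, and the validation loss may have a minimum on each side of the reversal. A positive proportion of lags belong to such pairs and are insulated from the rest, so the choices multiply.

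### 3.2 Nearly Maximal Counts

The constant in Theorem 1 may be small. The next result shows that Proposition 1 cannot be improved by more than a constant factor, even for typical samples from a correctly specified model. Consider
$$\phi(z)=(1-z/2)^q,\qquad r=q=n^4,\qquad p=q+n,\qquad\bar\lambda=\infty. \tag{1}$$

**Theorem 2.** *Let Assumptions A–B and (1) hold.*

- *(a) For every $\delta>0$, w.h.p.*
$$N\ge\left(\frac{\arctan(\gamma^{-1/2})}{\pi}-\delta\right)2^{n-1}.$$
- *(b) For every $n\ge7$, $\liminf_{T\to\infty}\mathbb P(N=2^{n-1})>0$.*

The fraction in (a) exceeds $1/4$ whenever $\gamma<1$, and it exceeds $0.35$ at $\gamma=1/4$. The design in (1) is very ill-conditioned. After the first $q$ lags are partialled out, any $k$ of the tuned lags span nearly the same space. Consequently, all $\binom nk$ subsets of size $k$ tend to become local minima together.

## 4 Inference

Let $\theta=\mathbf 1'\beta$. This is a standard measure of persistence, and it determines the cumulative impulse response $1/(1-\theta)$. With $\hat\sigma^2$ the least squares residual variance, the variance formula in Theorem 6 of Ballarin (2021) suggests the standard error
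$$\operatorname{se}(\lambda)^2=\frac{\hat\sigma^2}{T}\,\mathbf 1'(G+\Lambda)^{-1}G(G+\Lambda)^{-1}\mathbf 1 .$$
Since $(G+\Lambda)G^{-1}(G+\Lambda)\succeq G$, it never exceeds the least squares value $\operatorname{se}(0)$.

**Theorem 3.** *Let Assumptions A–B hold with $q\ge1$. There is $c>0$, not depending on $p$, for which the following hold.*

- *(a) W.h.p. there are locally optimal fits $b$ and $\check b$ with $\mathbf 1'b-\mathbf 1'\check b>4c\sqrt p\,\operatorname{se}(0)$.*
- *(b) Let $b(\lambda^\dagger)$ be a locally optimal fit whose estimate of $\theta$ is farthest from the least squares estimate. W.h.p. the interval $\mathbf 1'b(\lambda^\dagger)\pm c\sqrt p\,\operatorname{se}(\lambda^\dagger)$ does not contain $\theta$.*
- *(c) If $r\ge q$, then $\sup_{\lambda\in\mathcal I}|\mathbf 1'b(\lambda)-\theta|^2/\operatorname{se}(\lambda)^2$ is bounded by a statistic that converges in distribution to $\chi^2_p$ as $T\to\infty$.*

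Suppose $r\ge q$. Every fixed penalty then gives an asymptotically correct normal interval. Yet two local minimizers of the same validation loss give disjoint intervals w.h.p., at any fixed confidence level. By (b) and (c), the smallest critical value that protects all locally optimal fits has exact order $\sqrt p$. Restricting attention to local minima therefore saves at most a constant factor over Scheffé's bound.

**Remark 1.** Part (b) concerns an unfavorable but computable choice among local minima. It shows that local optimality cannot replace convergence of the penalties to constants. It does not describe the coverage at the global minimum or at the output of a particular algorithm.

## 5 Gains from Shrinkage

Measure a fit by its normalized excess prediction error,
$$\mathcal E(b)=\frac{T}{\sigma^2}(b-\beta)'\Gamma(b-\beta).$$
For least squares, $\mathcal E$ converges in distribution to $\chi^2_p$. If $\bar\lambda=\infty$ and $r\le q$, the search set contains a nonrandom penalty for which the limit is $\chi^2_q$: put zero on the first $q$ lags and $\bar\lambda_T$ on the others. Validation does not come close to this benchmark.

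**Theorem 4.** *Let Assumptions A–B hold with $q\ge0$. There is $c>0$, depending only on $\phi$ and $\gamma$, such that w.h.p. every locally optimal fit satisfies $\mathcal E(b)\ge cp$. In particular, this holds for every global minimizer of the validation loss.*

The available reduction is from order $p$ to order one. Hold-out tuning delivers at most a constant factor.

**Remark 2.** For white noise with $r=0$ and $\bar\lambda=\infty$, the constant can be computed. The limit problem of Appendix A.2 separates across lags and gives
$$\mathcal E\overset d\to\sum_{j=1}^p\min(X_j^2,Y_j^2)\,1\{X_jY_j>0\},$$
with independent $X_j\sim\mathcal N(0,1)$ and $Y_j\sim\mathcal N(0,1/\gamma)$. In polar coordinates, the mean of each term is
$$\frac1\pi\left[\arctan(\gamma^{-1/2})+\gamma^{-1}\arctan(\gamma^{1/2})-\gamma^{-1/2}\right].$$
This is about $0.18$ for equal folds and $0.31$ for an 80/20 split.

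When the process may change with the number of lags, the gain can depend entirely on which minimum is found. Let $b^{(q)}$ be the least squares fit of the true order, padded with zeros. The cost of the superfluous lags is $\mathcal E_2(b)=\mathcal E(b)-\mathcal E(b^{(q)})$. Under (1), its limit for least squares is $\chi^2_n$.

**Theorem 5.** *Let Assumptions A–B and (1) hold, and fix $\delta>0$ and $t\in[0,1]$. W.h.p. every global minimizer has $\mathcal E_2(b)<\delta n$, while some locally optimal fit has $|\mathcal E_2(b)/n-t|<\delta$.*

In this design the global minimum secures almost the whole gain, and some local minima secure almost none of it.

## 6 Conclusion

For scalar autoregressions with many superfluous lags, I have established three limits on tuning one ridge penalty per lag by hold-out validation. Any serial correlation creates exponentially many local minima. Under serial correlation, inference that is valid at all of them needs critical values of order $\sqrt p$. For a fixed process, even the global minimum improves on least squares by at most a constant factor.

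The proofs use the freedom to move each penalty separately. Parametric penalty profiles, such as those of Minnesota priors, do not have this freedom and are not subject to these arguments. The corresponding questions for multi-fold validation and for vector autoregressions remain open here.

# Appendix

Rescaling the data only rescales $\bar\lambda_T$, so I set $\sigma=1$. Write $\nu_T=1/\bar\lambda_T$ and $\nu=1/\bar\lambda\in[0,\infty)$.

## A Preliminaries

### A.1 The Precision Matrix

Let $\Omega=\Gamma^{-1}$ and $\Omega_\nu=\Omega+\nu I$. The eigenvalues of $\Omega$ lie between $\underline m=\min_{|z|=1}|\phi(z)|^2>0$ and $\overline m=\max_{|z|=1}|\phi(z)|^2$. Factoring the Gaussian AR($q$) likelihood gives
$$\Omega=(\Gamma_q^{-1}\oplus0)+\sum_{t=q+1}^pa_ta_t', \tag{2}$$
where $\Gamma_q$ is the leading $q\times q$ block of $\Gamma$ and $a_t$ has entry $\phi_k$ in position $t-k$.

Thus $\Omega_{ij}=0$ for $|i-j|>q$. For $q<i\le p-q$,
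$$\Omega_{ij}=\omega_{|i-j|},\qquad\text{where }\omega_h=\sum_k\phi_k\phi_{k+h},$$
and row $i$ sums to $\phi(1)^2>0$. If $q\ge1$, then $\omega_q=-\beta_q\ne0$.

I repeatedly use the following fact: two real numbers satisfy $a\check a\ge0$ if and only if $(1-t)a=t\check a$ for some $t\in[0,1]$. The next lemma controls the resulting linear systems. Its decay argument is of the type used by Demko, Moss and Smith (1984).

**Lemma A.1.** *Let $O\subseteq\{1,\dots,p\}$ and let $\Theta=\operatorname{diag}(t_j)_{j\in O}$ with $t_j\in[0,1]$. Then $I-\Theta+\Theta(\Omega_\nu)_{OO}$ has positive determinant. If $q\ge1$, the matrix*
$$R=\big(I-\Theta+\Theta(\Omega_\nu)_{OO}\big)^{-1}\Theta$$
*satisfies $|R_{jk}|\le C\rho_0^{|j-k|}$, where $C$ and $\rho_0\in(0,1)$ do not depend on $p$, $O$ or $\Theta$.*

*Proof.* The matrix $M=I-\Theta+\Theta^{1/2}(\Omega_\nu)_{OO}\Theta^{1/2}$ has the same determinant. Its eigenvalues lie between $m_0=\min(1,\underline m)$ and $m_1=\max(1,\overline m+\nu)$, and $R=\Theta^{1/2}M^{-1}\Theta^{1/2}$. In the expansion
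$$M^{-1}=m_1^{-1}\sum_{l\ge0}(I-M/m_1)^l,$$
the $(j,k)$ entry of the $l$th term vanishes when $lq<|j-k|$. Hence $|R_{jk}|\le m_0^{-1}(1-m_0/m_1)^{|j-k|/q}$. ∎

### A.2 The Limit Problem

Let $\boldsymbol u$ and $\tilde{\boldsymbol u}$ be the innovations in the two folds, and put
$$\xi_T=Z\boldsymbol u/\sqrt T,\qquad\eta_T=\sqrt T\,\tilde Z\tilde{\boldsymbol u}/\tilde T .$$
For fixed $p$, the ergodic theorem and the martingale central limit theorem give
$$(G,\tilde G,\xi_T,\eta_T)\overset d\to(\Gamma,\Gamma,\xi,\eta), \tag{3}$$
with independent $\xi\sim\mathcal N(0,\Gamma)$ and $\eta\sim\mathcal N(0,\Gamma/\gamma)$.

Describe a fit by $e=\sqrt T(b-\beta)$, or equivalently by $g=\xi_T-Ge$. The normal equations say that $g=\sqrt T\Lambda b$. Hence $\mathcal B$ corresponds to the set $\mathcal G_T$ defined by
$$g_j=0\quad(j\le r),\qquad g_j\big(\sqrt T\beta_j+e_j-\nu_Tg_j\big)\ge0\quad(j>r).$$
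Also $T\{\ell(b)-\ell(\beta)\}=e'\tilde Ge-2e'\eta_T$.

Let $X=\Omega\xi$, $Y=\Omega\eta$ and $W=X-Y$. Split the tuned lags into $J_0=\{j>r:\beta_j=0\}$ and $J_1=\{j>r:\beta_j\neq0\}$. The *limit problem* is to minimize
$$Q(g)=g'\Omega g-2g'W$$
over the set $\mathcal G$ defined by
$$g_j=0\quad(j\le r),\qquad\beta_jg_j\ge0\quad(j\in J_1),\qquad g_j(X-\Omega_\nu g)_j\ge0\quad(j\in J_0).$$
The limiting estimation error is $e=X-\Omega g$. The set $\mathcal G$ is a finite union of convex polyhedra and $Q$ is strictly convex. Local minimizers are therefore finite in number and strict.

**Lemma A.2.** *Realize (3) as almost sure convergence by Skorokhod's representation. Then every local minimizer of $Q$ on $\mathcal G$ is a limit of locally optimal fits, in the coordinate $g$. Global minimizers of the validation loss stay bounded, and their limit points minimize $Q$ on $\mathcal G$.*

*Proof.* Up to an additive constant, $e'\tilde Ge-2e'\eta_T$ converges to $Q(g)$ uniformly on bounded sets. Passing to the limit in the constraints shows that limit points of $\mathcal G_T$ lie in $\mathcal G$.

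Conversely, take $g\in\mathcal G$. For $j\in J_0$, choose $t_j\in[0,1]$ with $(1-t_j)g_j=t_j(X-\Omega_\nu g)_j$. Keep the coordinates outside $J_0$ fixed, and solve the same equations with $G^{-1}\xi_T$ and $G^{-1}+\nu_TI$ in place of $X$ and $\Omega_\nu$. By Lemma A.1, the solution exists for large $T$ and tends to $g$. It eventually belongs to $\mathcal G_T$, because $\sqrt T\beta_j$ determines the sign of the second factor for $j\in J_1$.

Now let $g^*$ be a local minimizer. Choose a closed ball around $g^*$ in which it is the unique minimizer of $Q$ on $\mathcal G$. Minimize the validation loss over the part of $\mathcal G_T$ in this ball. By the preceding paragraphs, every limit point of these minimizers equals $g^*$. They are thus eventually interior to the ball, and so are locally optimal.

Global minimizers are bounded, by comparison with $g=0\in\mathcal G_T$. The same convergence argument then applies to them. ∎

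By Fatou's lemma, the lower bounds on counts and the strict inequalities proved below for the limit problem transfer to the sample, with $\liminf_T$ of the probability at least as large.

## B Proofs

### B.1 Fixed Processes

**Proof of Theorem 1(a).** Here $\beta=0$, $G\overset P\to I$, and $e=(G+\Lambda)^{-1}\xi_T=O_P(1)$ uniformly in $\lambda$. Hence
$$(G_{jj}+\lambda_j)e_j=\xi_{T,j}-\sum_{k\ne j}G_{jk}e_k=\xi_{T,j}+o_P(1)$$
uniformly in $\lambda$. With probability tending to one, all fits have the signs of $\xi_T$. Then $\mathcal B$ is a single convex polyhedron and $N=1$. ∎

**Proof of Theorem 1(b).**

*Step 1: a pair with two minima.* Put $A=\omega_0+\nu$ and $\kappa=\omega_q$, so that $0<|\kappa|<A$. Consider minimizing
$$\omega_0(g_1^2+g_2^2)+2\kappa g_1g_2-2W_1g_1-2W_2g_2$$
subject to $g_1h_1\ge0$ and $g_2h_2\ge0$, where
$$h_1=X_1-Ag_1-\kappa g_2,\qquad h_2=X_2-\kappa g_1-Ag_2 .$$
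Take $(X_1,X_2)=(A,\kappa/2)$ and $(W_1,W_2)=\tau w'$, where $w=(a,\kappa)'$ and $a=\kappa^2/(2A)$.

Near $P=(1,0)'$, the constraints are $h_1\ge0$ and $-\kappa g_2\ge0$, and
$$w'(g-P)=-\frac aA\,h_1-\Big(1-\frac aA\Big)(-\kappa g_2).$$
Near $\check P=(0,\kappa/(2A))'$, the constraints are $g_1\ge0$ and $\kappa h_2\ge0$, and
$$w'(g-\check P)=-a\,g_1-\frac1A\,\kappa h_2 .$$
In both displays, the nonnegative quantities have strictly negative coefficients. For large $\tau$, the objective therefore has strictly positive derivatives along both feasible edges at $P$ and at $\check P$.

These inequalities persist for $(X_1,X_2,W_1,W_2)$ in a bounded open set $U$. On $U$, the points $(X_1/A,0)$ and $(0,X_2/A)$ are local minimizers. After shrinking $U$, their coordinates are at most 2 in absolute value, and the coordinate sum of the first exceeds that of the second by at least $1/2$.

*Step 2: good windows.* For $i$ a multiple of $3q+1$, define the window $V_i=\{i-q,\dots,i+2q\}$. Call $\{i,i+q\}$ its *pair* and its other indices its *guards*. The windows are disjoint. I use only those with $p/4\le i\le3p/4$, which for large $p$ lie in $(\max(q,r),\,p-q]$.

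By (2), the coordinates $q<j\le p-q$ of $(X,W)$ can be coupled with a stationary Gaussian sequence $(\bar X_j,\bar W_j)_{j\in\mathbb Z}$. Here $\bar W=\bar X-\bar Y$, where $\bar X$ and $\bar Y$ are independent with autocovariances $\omega_h$ and $\omega_h/\gamma$.

Fix $\rho\in(\rho_0,1)$. Call $V_i$ *good* if

1. the values of $(\bar X,\bar W)$ on its pair lie in $U$;
2. $\bar X_j>H$ and $\bar W_j<-H$ at each of its guards;
3. $\sum_{l\notin V_i}\rho^{|l-i|}(|\bar X_l|+|\bar W_l|)\le B$.

Choose $B$ so that the third event has positive probability. The constant $H$ is chosen in Step 4.

For every $H$, a window is good with positive probability. Indeed, the spectral densities of $\bar X$ and $\bar Y$ are bounded away from zero. Each sequence is therefore the sum of nondegenerate Gaussian white noise and an independent Gaussian sequence. Condition on everything except the white noise inside $V_i$. This determines the third event and leaves a positive density for the values inside $V_i$.

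The sequence $(\bar X,\bar W)$ is $q$-dependent. By the ergodic theorem, there is $c_1>0$ such that at least $c_1p$ of the windows used are good, with probability tending to one.

*Step 3: candidates.* Let $g^\circ$ be a global minimizer of $Q$ over the points of $\mathcal G$ that vanish on all good windows. Since $\Omega$ has bandwidth $q$, setting all good guards to zero splits both the constraints and $Q$ into separate problems. There is one problem for each good pair, and one for the coordinates outside the good windows.

Form $g^*$ by adding to $g^\circ$ either of the two minimizers from Step 1 at each good pair. There are at least $2^{c_1p}$ such vectors. Each is a local minimizer among the feasible points whose good guards vanish.

Define $\|v\|_i=\sum_k\rho^{|k-i|}|v_k|$. Since $\rho>\rho_0$, the matrices of Lemma A.1 are bounded operators in this norm, uniformly in $i$, and so is $\Omega$. In the rest of this proof, $C$ denotes constants that do not depend on $p$ or $H$.

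Let $O^\circ$ consist of the indices of $J_0$ outside the good windows. The constraints on $g^\circ$ imply
$$g^\circ_{O^\circ}=R^\circ\big(X_{O^\circ}-\Omega_{O^\circ J_1}g^\circ_{J_1}\big)$$
for a matrix $R^\circ$ as in Lemma A.1. Also $Q(g^\circ)\le0$, so $\|g^\circ\|\le2\|W\|/\underline m=O_P(\sqrt p)$.

The set $J_1$ and the $2q$ uncoupled coordinates of $(X,W)$ are at distance at least $p/4-q$ from every $i$ used. Their contributions to the weighted norms are thus $o_P(1)$, uniformly in $i$. By the third condition of Step 2, with probability tending to one,
$$\|g^*\|_i\le C\quad\text{and}\quad\|W_O\|_i\le C \tag{4}$$
for all candidates and all good windows $V_i$. Here $O$ is $J_0$ with the good guards removed.

*Step 4: releasing the guards.* By (4), if $H$ is large then $(X-\Omega_\nu g^*)_j>0$ at every good guard $j$. Every $g\in\mathcal G$ near $g^*$ therefore has $g_j\ge0$ at these guards. Let $\Delta$ be the sum of these coordinates.

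For $k\in O$, choose $t_k$ with $(1-t_k)g_k=t_k(X-\Omega_\nu g)_k$. Define $\check g$ by setting the good guards to zero, keeping the coordinates outside $J_0$, and solving the same equations on $O$. Then $\check g\in\mathcal G$ and
$$g-\check g=\sum_{j\text{ good guard}}g_j\,(\iota_j-R\,\Omega_{Oj}),$$
where $R$ is as in Lemma A.1 and $R\,\Omega_{Oj}$ is padded with zeros. In particular, $\|g-\check g\|\le C\Delta$. So $\check g$ is also near $g^*$, and $Q(\check g)\ge Q(g^*)$ by Step 3.

The gradient of $Q$ is $2(\Omega g-W)$. For a guard $j$ of a good window, Lemma A.1 and (4) give
$$\nabla Q(g^*)'(\iota_j-R\,\Omega_{Oj})\ge-2W_j-C\ge2H-C .$$
Fix $H$ so large that this is at least 1. As $g\to g^*$,
$$Q(g)-Q(\check g)=\nabla Q\Big(\frac{g+\check g}{2}\Big)'(g-\check g)\ge(1-o(1))\,\Delta\ge0 .$$
Hence every candidate is a local minimizer on $\mathcal G$. Lemma A.2 gives $N\ge2^{c_1p}$ w.h.p. ∎

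**Proof of Theorem 3.** Among the candidates above, compare the one that takes the first minimizer at every good pair with the one that takes the second. The rows of $\Omega$ indexed by a pair sum to $\phi(1)^2$. The two values of $\mathbf 1'e=\mathbf 1'X-\mathbf 1'\Omega g^*$ therefore differ by at least $c_1p\,\phi(1)^2/2$. On the other hand,
$$T\operatorname{se}(0)^2\overset P\to\mathbf 1'\Omega\mathbf 1\le\overline m\,p .$$
Lemma A.2 proves (a) for any $c<c_1\phi(1)^2/(8\sqrt{\overline m})$.

By (a), the fit $b(\lambda^\dagger)$ estimates $\theta$ more than $2c\sqrt p\,\operatorname{se}(0)$ away from least squares. The least squares $t$-statistic is asymptotically standard normal for each $p$. Thus, w.h.p.,
$$|\mathbf 1'b(\lambda^\dagger)-\theta|>c\sqrt p\,\operatorname{se}(0)\ge c\sqrt p\,\operatorname{se}(\lambda^\dagger),$$
which is (b).

If $r\ge q$, then $\Lambda\beta=0$ and $e=(G+\Lambda)^{-1}\xi_T$. By the Cauchy–Schwarz inequality, every squared $t$-statistic is at most $\xi_T'G^{-1}\xi_T/\hat\sigma^2$. This converges in distribution to $\chi^2_p$, proving (c). ∎

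**Proof of Theorem 4.** I argue at finite $T$ and drop the subscript from $\xi_T$ and $\eta_T$. Constants depend only on $\phi$ and $\gamma$. Fix $\varepsilon\in(0,1)$.

The limits in (3) are stretches of two independent stationary Gaussian autoregressions. By (3) and the ergodic theorem, there is $\mu>0$ such that w.h.p. the eigenvalues of $G$, $\tilde G$ and $\Gamma$ lie in $[\mu,1/\mu]$ and
$$\|\xi\|^2+\|\eta\|^2+\sum_j\eta_j^4<Cp,\qquad\#\{j:|\xi_j|\le\varepsilon^{1/8}\}<C\varepsilon^{1/8}p,\qquad\sum_j(\xi_j\eta_j)_+>\frac pC .$$

Let $b(\lambda)$ be locally optimal, and define
$$v=\eta-\tilde Ge,\qquad f=(G+\Lambda)^{-1}v,\qquad h=\Lambda f=\eta-\tilde Ge-Gf .$$
Differentiation gives $\partial\ell(b(\lambda))/\partial\lambda_j=2T^{-1/2}b_jf_j$. This is nonpositive whenever $\lambda_j>0$, since $\lambda_j$ can then be decreased. Recalling that $g=\sqrt T\Lambda b=\xi-Ge$, I obtain
$$g_jh_j\le0\quad\text{for all }j. \tag{5}$$

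Suppose that $\|e\|^2\le\varepsilon p$, and let $S=\{j:\lambda_j\le\varepsilon^{-1/4}\}$. For $j>q$ we have $\xi_j=\lambda_je_j+(Ge)_j$, so
$$\sum_{j\in S,\,j>q}\xi_j^2\le C\varepsilon^{1/2}p .$$
At most $C\varepsilon^{1/4}p$ of these indices have $|\xi_j|>\varepsilon^{1/8}$. Hence $|S|\le C\varepsilon^{1/8}p$ for large $p$. The fourth-moment bound and the Cauchy–Schwarz inequality then give $\|v_S\|^2\le C\varepsilon^{1/16}p$.

Since $G+\Lambda\succeq\mu I+\Lambda$,
$$\mu\|f\|^2\le v'(G+\Lambda)^{-1}v\le\sum_j\frac{v_j^2}{\mu+\lambda_j}\le\frac{\|v_S\|^2}{\mu}+\varepsilon^{1/4}\|v\|^2\le C\varepsilon^{1/16}p .$$
Combining this with (5),
$$\frac pC<\sum_j(\xi_j\eta_j)_+\le\sum_j|\xi_j\eta_j-g_jh_j|\le\|\xi-g\|\|\eta\|+\|g\|\|\eta-h\|\le C\varepsilon^{1/32}p .$$
This is impossible for small $\varepsilon$. For such $\varepsilon$, every locally optimal fit has $\mathcal E(b)=e'\Gamma e\ge\mu\varepsilon p$. ∎

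### B.2 Nearly Maximal Counts

Assume (1). Since $g$ vanishes on the first $q$ lags, I index the tuned coordinates of $g$ and $e$ by $1,\dots,n$.

By (2), the corresponding block of $\Omega$ is $F'F$, where $F$ is lower triangular with $F_{ij}=\phi_{i-j}$. The tuned blocks of $X$ and $Y$ can be written as $F'x$ and $F'w$, with independent $x\sim\mathcal N(0,I_n)$ and $w\sim\mathcal N(0,I_n/\gamma)$. Put $\Psi=(F')^{-1}$ and $v=x-Fg$. Then
$$e=\Psi^{-1}v,\qquad g=\Psi'(x-v),\qquad Q=\|v-w\|^2-\|x-w\|^2,$$
and the constraints are $e_jg_j\ge0$ for all $j$.

The limit of $\mathcal E$ is $X'\Gamma X-\|x\|^2+\|v\|^2$, and the fit $b^{(q)}$ corresponds to $v=0$. So the limit of $\mathcal E_2$ is $\|v\|^2$.

For $S\subseteq\{1,\dots,n\}$, let $P_S$ be the orthogonal projection onto the columns of $\Psi$ indexed by $S$. Let $E_k$ be the projection onto the first $k$ coordinates.

**Lemma B.1.** *If $n\ge2$ and $|S|=k$, then $\|P_S-E_k\|\le n^{-2}$.*

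*Proof.* The case $k=0$ is trivial. The entry $\Psi_{ij}$ is the coefficient of $z^{j-i}$ in $(1-z/2)^{-q}$. Thus $\Psi_{ij}=2^{-(j-i)}h_{j-i}$, where $h_l$ is the complete symmetric polynomial of degree $l$ evaluated at $q$ ones, and $h_l=0$ for $l<0$.

Associate with $S=\{j_1<\dots<j_k\}$ the partition $\alpha=(j_k-k,\dots,j_1-1)$. In the same way, associate a partition $\mu$ with each row set $I$ of size $k$. The set $[k]=\{1,\dots,k\}$ gives the empty partition.

The Jacobi–Trudi identity (Stanley, 1999, Theorem 7.16.1) states that $\det(h_{\alpha_a-\mu_b-a+b})_{a,b}$ equals the number $s_{\alpha/\mu}$ of semistandard tableaux of shape $\alpha/\mu$ with entries at most $q$. This number is zero unless $\mu\subseteq\alpha$. Hence
$$\det\Psi_{IS}=2^{|\mu|-|\alpha|}\,s_{\alpha/\mu}.$$

Let $l=|\alpha|\le n^2/4$, and let $f^{\alpha/\mu}$ count standard tableaux. A semistandard tableau is determined by its standardization and its multiset of entries. Tableaux with distinct entries give a lower bound. So, for $|\mu|=i$,
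$$s_{\alpha/\mu}\le f^{\alpha/\mu}\frac{(q+l)^{l-i}}{(l-i)!},\qquad s_\alpha\ge f^\alpha\binom ql\ge f^\alpha\frac{(q-l)^l}{l!}.$$
Splitting a standard tableau after its entry $i$ shows that $\sum_{|\mu|=i}f^{\alpha/\mu}\le f^\alpha$. With $q=n^4$,
$$\sum_{|\mu|=i}\frac{s_{\alpha/\mu}}{s_\alpha}\le\Big(\frac{q+l}{q-l}\Big)^l\Big(\frac lq\Big)^i\le e^{1/4}\Big(\frac1{4n^2}\Big)^i .$$
Therefore
$$\sum_{I\ne[k]}\left|\frac{\det\Psi_{IS}}{\det\Psi_{[k]S}}\right|\le e^{1/4}\sum_{i\ge1}(2n^2)^{-i}\le n^{-2}.$$

By the Cauchy–Binet formula, the product of the squared cosines of the principal angles between the ranges of $P_S$ and $E_k$ equals
$$\frac{(\det\Psi_{[k]S})^2}{\sum_I(\det\Psi_{IS})^2}\ge\frac1{1+n^{-4}} .$$
The norm $\|P_S-E_k\|$ is the sine of the largest principal angle, so it is at most $n^{-2}$. ∎

**Proof of Theorem 2.** The point $v_S=P_Sx$ is feasible: it has $g_j=0$ for $j\in S$ and $e_j=0$ for $j\notin S$. These $n$ affine functions vanish together only at $v_S$, so they form a coordinate system.

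Fix $j$. Let $\varrho d$, with $\varrho>0$ and $\|d\|=1$, be the residual of column $j$ of $\Psi$ after projection on the columns in $S\setminus\{j\}$. Then
$$P_{S\cup\{j\}}-P_{S\setminus\{j\}}=dd' .$$
At $v_{S\cup\{j\}}$ we have $e_j=d'x/\varrho$ and $g_j=0$. At $v_{S\setminus\{j\}}$ we have $e_j=0$ and $g_j=\varrho\,d'x$. The segment joining these two points is therefore feasible.

If $d'x\neq0$ for every $j$, the feasible set near $v_S$ is an orthant in the above coordinates, and its edges lie along these $n$ segments. Differentiating $\|v-w\|^2$ along the edges shows that $v_S$ is a local minimizer whenever
$$(d'x)(d'w)>(d'x)^2\quad\text{for all }j\in S,\qquad(d'x)(d'w)<0\quad\text{for all }j\notin S. \tag{6}$$
Under (6), the support of $e$ at $v_S$ is exactly $S$. Different sets therefore give different minimizers.

Let $k=|S|$. By Lemma B.1, $dd'$ is within $2n^{-2}$ of $\iota_k\iota_k'$ when $j\in S$, and within $2n^{-2}$ of $\iota_{k+1}\iota_{k+1}'$ when $j\notin S$. Put $\epsilon=2n^{-2}\|x\|(\|x\|+\|w\|)$. Then (6) holds for *all* sets of size $k$ if
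$$x_kw_k-x_k^2>\epsilon\quad\text{and}\quad x_{k+1}w_{k+1}<-\epsilon. \tag{7}$$
The first condition is omitted when $k=0$, and the second when $k=n$.

(a) For $1\le k<n$, let $I_k$ be the indicator of (7) with $n^{-1/2}$ in place of $\epsilon$. Since $\epsilon=O_P(1/n)$, the number of local minimizers is at least $\sum_k\binom nkI_k$, with probability tending to one.

The ratio $\sqrt\gamma\,w_k/x_k$ is standard Cauchy, so
$$\mathbb E I_k\to\mathbb P\Big(\frac{w_1}{x_1}>1\Big)\,\mathbb P\Big(\frac{w_2}{x_2}<0\Big)=\frac{\arctan(\gamma^{-1/2})}{2\pi}.$$
The $I_k$ are 1-dependent and $\max_k2^{-n}\binom nk\to0$. By Chebyshev's inequality, $2^{-n}\sum_k\binom nkI_k$ converges in probability to the same constant. Lemma A.2 completes the proof of (a).

(b) Take $x=\mathbf 1$, with $w_k=2$ for even $k$ and $w_k=-1$ for odd $k$. Then $\epsilon\le6/n<1$, so (7) holds for every even $k$. This remains true on a neighborhood of $(x,w)$, which has positive probability. There are $2^{n-1}$ sets of even size. Lemma A.2 and Proposition 1 give (b). ∎

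**Proof of Theorem 5.** With probability tending to one, some $k$ within $\sqrt n$ of $tn$ has $I_k=1$. For a set $S$ of that size, $v_S$ is a local minimizer, and Lemma B.1 gives
$$\|v_S\|^2=\sum_{i\le k}x_i^2+O(n^{-2}\|x\|^2)=tn+o_P(n).$$

Now let $v$ be a global minimizer. Since $v=0$ is feasible, $\|v\|^2\le2v'w$. Every feasible point solves
$$(1-t_j)g_j=t_je_j,\qquad j=1,\dots,n,$$
for some $(t_1,\dots,t_n)\in[0,1]^n$. By Cramer's rule and Lemma A.1, $v'w$ is a ratio of two functions that are affine in each $t_j$, with a positive denominator. It is thus monotone in each $t_j$, and is maximized at a vertex of the cube. The vertices give the points $v_S$; this is the subset-regression bound of Leamer and Chamberlain (1976).

By Lemma B.1 and Kolmogorov's maximal inequality,
$$\|v\|^2\le2\max_Sw'P_Sx\le2\max_{0\le k\le n}\sum_{i\le k}x_iw_i+2n^{-2}\|x\|\|w\|=O_P(\sqrt n).$$
Lemma A.2 transfers both conclusions to the sample. ∎
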